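# Exact Rates for Composite and Averaged Quantile Estimators of a Regression Derivative under Heteroscedastic Errors with Sharp Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou et al. (2021) estimate a regression derivative by two local quadratic methods: weighted composite quantile regression (WCQR) and the weighted quantile average estimator (WQAE). With fixed quantile levels and matched weights, both have the same asymptotic variance and the rate $n^{-2/7}$. We determine how far each can be improved when the levels, the weights (non-negative for WCQR) and the bandwidth $h$ are arbitrary deterministic sequences. The regression and scale functions have bounded third derivatives, and the kernel has compact support. The error is bounded and symmetric, with a density that behaves like $d^{\alpha-1}$ at distance $d$ from its endpoints, $0<\alpha<2$. We prove that the best worst-case rate of WCQR is exactly $n^{-2/(5+\alpha)}$; for $\alpha<1$, this is among bandwidths with $nh^3\ge1$. A two-level WQAE attains the faster minimax rate $n^{-2/(1+3\alpha)}$. For uniform and truncated Cauchy errors, the two rates are $n^{-1/3}$ and $n^{-1/2}$. The gap disappears when the scale is constant.

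**Keywords:** derivative estimation; composite quantile regression; weighted quantile average estimator; lower bound; rank invariance

## 1. Introduction

We study the location–scale regression model
$$Y=m(T)+\sigma(T)\varepsilon, \tag{1}$$
in which $m$ and $\sigma$ are unknown and $\varepsilon$ is independent of the scalar covariate $T$. The target is $m'$ at an interior point, and $n$ independent observations are available.

The regression quantiles of Koenker and Bassett [2] can be combined by adding their loss functions or by averaging their minimizers. Koenker [3] compared these constructions in linear models, and Bloznelis et al. [4] studied the comparison further. Zou and Yuan [5] developed composite quantile regression, and Bradic et al. [6] optimized its weights. Kai et al. [7] and Sun et al. [8] gave local polynomial versions. Zhao and Xiao [9] showed that optimal combinations approach the information bound for regular errors and can be super-efficient for irregular ones. Zhou et al. [1] applied both constructions to $m'$. Their two variance formulas agree after a change of weights, although their simulations mostly favor the WQAE.

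Two of the error laws used in [1], the uniform and the truncated Cauchy, have densities that jump at the ends of their supports. For such laws, both optimal variance factors tend to zero as the number of levels grows. This raises the question of how much faster than $n^{-2/7}$ either estimator can become.

For quantile averages, the theory of extreme regression quantiles [10,11] and of boundary regression [12,13] suggests the answer, and we verify it. Our main result concerns WCQR. We prove a lower bound that holds for all levels and non-negative weights, and we show that it is attained. It is polynomially larger than the error of the WQAE. We know of no earlier result that separates the optimal rates of the two constructions.

The proof uses the fact that the composite loss is a rank dispersion in the sense of Jaeckel [14]. Its minimizer therefore survives any increasing transformation of the fitted residuals. The link between such invariance and loss of information is classical; see Hallin and Werker [15]. Here we use it to construct a finite-sample transformation of the data that moves the fitted slope but barely changes the likelihood.

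Section 2 states the results, Section 3 compares the estimators, and Section 4 gives examples. Section 5 contains the proofs, and Section 6 concludes.

## 2. Methodology

We estimate $m'(0)$ and normalize the error by its support. The following conditions hold throughout.

- **(C1)** $(m,\sigma)$ belongs to the class $\Theta$ of pairs in $C^3[-1,1]$ with $|m'''|\le L$, $|\sigma'''|\le L$, $|\sigma'|\le1$ and $1/2\le\sigma\le2$. Here $L>0$ is fixed.
- **(C2)** $T$ takes values in $[-1,1]$, where its density $f_T$ is bounded away from zero and infinity.
- **(C3)** The kernel $K$ is bounded, continuous and positive on $(-1,1)$, and zero elsewhere.
- **(C4)** The error has distribution function $F$ and density $f(y)=(1-y^2)^{\alpha-1}f_0(y)$ on $(-1,1)$. Here $0<\alpha<2$, and $f_0$ is even, positive and Lipschitz on $[-1,1]$.

For $0<h\le1$, put $z_i=T_i/h$, $K_i=K(z_i)$ and $x(z)=(z,z^2)^T$. The *window* consists of the observations with $|z_i|<1$. Data vectors and sums are indexed by the window, and $X$ has rows $x(z_i)^T$. Let $\rho_\tau(v)=v\{\tau-I(v<0)\}$ and
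$$r_n=n^{-2/(5+\alpha)},\qquad r_n^*=n^{-2/(1+3\alpha)}.$$
Bandwidths, levels and weights are deterministic. They may depend on $n,L,K,f$ and $f_T$, but not on $(m,\sigma)$.

### 2.1. Weighted Composite Quantile Regression Estimation

For a probability measure $\omega$ on $(0,1)$, define
$$D_\tau(y)=\min_a\sum_iK_i\rho_\tau(y_i-a),\qquad D_\omega(y)=\int D_\tau(y)\,\omega(d\tau),$$
$$\hat b=\operatorname*{argmin}_{b\in\mathbb R^2}D_\omega(Y-Xb),\qquad \hat m'_{WCQR}=\hat b_1/h. \tag{2}$$
If there are several minimizers, we take the lexicographically smallest. We set $\hat b=0$ if the window has fewer than three points. The estimator of [1] is the case in which $\omega$ has mass $\omega_k$ at $\tau_k=k/(q+1)$, $k=1,\dots,q$.

The first theorem identifies two errors that no choice of $\omega$ can remove.

**Theorem 1.** *Under (C1)–(C4), there is $c>0$ such that the following statements hold for all sequences $h=h_n\in(0,1]$ and $\omega=\omega_n$.*

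*(i) Suppose that $h\to0$ and $nh^3\ge1$. Let $m=0$ and $\sigma(t)=1+\varsigma_1t+\varsigma_2t^2$, with $(\varsigma_1,\varsigma_2)$ drawn uniformly from $[1/8,1/4]\times[0,1/8]$. Then, averaging over this draw,*
$$\liminf_n\Pr\Big[|\hat m'_{WCQR}|\ge c\min\{h,(nh^{1+\alpha})^{-1/2}\}\Big]\ge0.3 .$$

*(ii) If $nh^{5+\alpha}\ge1$, then*
$$\liminf_n\sup_\Theta\Pr\{|\hat m'_{WCQR}-m'(0)|\ge ch^2\}\ge c .$$

Balancing these errors gives the exact rate.

**Theorem 2.** *Assume (C1)–(C4). Let $\mathcal H_n=(0,1]$ if $\alpha\ge1$, and $\mathcal H_n=[n^{-1/3},1]$ if $\alpha<1$.*

*(i) There is $c>0$ such that*
$$\liminf_n\ \inf_{h\in\mathcal H_n,\ \omega}\ \sup_\Theta\Pr\{|\hat m'_{WCQR}-m'(0)|\ge c\,r_n\}\ge c .$$

*(ii) Take $h=n^{-1/(5+\alpha)}$, $q=\lceil(Bh)^{-\alpha}\rceil$ and $\omega_1=\omega_q=1/2$, where $B$ is a sufficiently large constant. Then $\hat m'_{WCQR}-m'(0)=O_p(r_n)$ uniformly over $\Theta$.*

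**Remark 1.** The restriction for $\alpha<1$ is implied by the assumption $nh^3\to\infty$ made in [1]. Continuous weights are allowed, so the lower bounds also cover the local Wilcoxon estimator, for which $\omega$ is Lebesgue measure.

**Remark 2.** The law of $(\varsigma_1,\varsigma_2)$ does not depend on $n$. By Fatou's lemma, every tuning sequence in Theorem 1(i) therefore has a *fixed* quadratic $\sigma$ for which the bound holds with $\limsup$ in place of $\liminf$.

### 2.2. Weighted Quantile Average Estimation

Let $\hat m'(\tau)$ be the estimator (2) when $\omega$ is the point mass at $\tau$. The WQAE is $\hat m'_{WQAE}=\sum_k\omega_k\hat m'(\tau_k)$.

**Theorem 3.** *Assume (C1)–(C4) and $nh\to\infty$. Take $q=\lceil nh\rceil$ and $\omega_1=\omega_q=1/2$.*

*(i) Uniformly over $\Theta$,*
$$\hat m'_{WQAE}-m'(0)=O_p\{h^2+(nh^{1+\alpha})^{-1/\alpha}\}.$$
*For $h=n^{-1/(1+3\alpha)}$, this is $O_p(r_n^*)$.*

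*(ii) The same bound holds for $\hat m'_{WCQR}$, uniformly over the subclass $\Theta_0\subset\Theta$ on which $\sigma$ is constant.*

*(iii) There is $c>0$ such that every estimator $\hat\theta$ satisfies $\sup_{\Theta_0}\Pr\{|\hat\theta-m'(0)|\ge cr_n^*\}\ge1/4$.*

**Remark 3.** The rate $r_n^*$ is the derivative analogue of the boundary regression rate in [12,13]. We prove Theorem 3 so that both estimators are compared under the same conditions. The new contribution is Theorems 1 and 2.

## 3. Comparison of Asymptotic Efficiency

Put $f_k=f(F^{-1}(\tau_k))$ and $\tau_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l$. For fixed $q$, the asymptotic variances in [1] are a common multiple of $R_\omega(q)/(nh^3)$ for WCQR and $J_\omega(q)/(nh^3)$ for the WQAE, where
$$R_\omega(q)=\frac{\sum_{k,l}\omega_k\omega_l\tau_{kl}}{(\sum_k\omega_kf_k)^2},\qquad J_\omega(q)=\sum_{k,l}\frac{\omega_k\omega_l\tau_{kl}}{f_kf_l}.$$
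Thus $R_\omega=J_{\omega'}$ when $\omega'_k\propto\omega_kf_k$. For $\omega_1=\omega_q=1/2$,
$$R_\omega(q)=J_\omega(q)=\frac{\tau_1}{2f_1^2}\asymp q^{-(2-\alpha)/\alpha}. \tag{3}$$

When $h\to0$ and $nh^{3+\alpha}\ge1$, the bound in Theorem 1(i) has order $\{h^{2-\alpha}/(nh^3)\}^{1/2}$. The effective variance factor of WCQR therefore cannot fall below order $h^{2-\alpha}$ uniformly over $\Theta$. In particular, (3) ceases to describe WCQR once $qh^\alpha\to\infty$.

With both methods optimally tuned, and $h\in\mathcal H_n$ for WCQR, the composite estimator needs of order $n^{(5+\alpha)/(1+3\alpha)}$ observations to match the worst-case accuracy of the WQAE based on $n$. The sign restriction on the WCQR weights does not explain the gain, since the WQAE of Theorem 3 also has non-negative weights.

## 4. Examples

The entries of Table 1 follow from Theorems 2 and 3; no simulation is involved.

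**Table 1.** Best worst-case rates. The starred entry is among bandwidths with $nh^3\ge1$.

| Error law | $\alpha$ | Either method, $\Theta_0$ | WQAE, $\Theta$ | WCQR, $\Theta$ |
|---|---|---|---|---|
| Arcsine | $1/2$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/11}$ (\*) |
| Uniform, truncated Cauchy | $1$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/3}$ |
| Semicircle | $3/2$ | $n^{-4/11}$ | $n^{-4/11}$ | $n^{-4/13}$ |

### 4.1. Homoscedastic Model

**Example 1.** Let $\varepsilon\sim U[-1,1]$ and let $\sigma$ be constant. The common variance factor (3) is $2/(q+1)$. The edges $m\pm\sigma$ of the data are parallel, as are the curves fitted by WCQR. Both methods attain $n^{-1/2}$.

### 4.2. Heteroscedastic Model

**Example 2.** Keep the uniform error and let $\sigma$ vary. The WQAE fits the two edges separately and retains the rate $n^{-1/2}$. When $\sigma'(0)\ne0$, parallel curves can follow both edges only to within order $h$. The best rate of WCQR over $\Theta$ is $n^{-1/3}$, so it needs of order $n^{3/2}$ observations to match the WQAE.

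## 5. Proofs

Put $N=nh$ and $M=Nh^\alpha$. The constants $c,C>0$ may change from line to line. They do not depend on $n,h,\omega,m$ or $\sigma$, and inequalities are asserted for large $n$.

A *quadratic* is a polynomial $P$ of degree at most two. We identify it with the vector $(P(z_i))$ and write $\|P\|=\max_{[-1,1]}|P|$. Let $\mu_h$ be the probability measure with density proportional to $K(z)f_T(hz)$, and set
$$p(z)=x(z)-\int x\,d\mu_h,\qquad P_b=b^Tp .$$
Then $\|P_b\|\asymp|b|$ and $D_\tau(y-Xb)=D_\tau(y-P_b)$.

Write $K_+=\sum K_i$. Since $K_i\rho_\tau(v)=\max_{0\le w\le K_i}(\tau K_i-w)v$, linear programming duality gives
$$D_\tau(y)=\tau\sum K_iy_i-\min_{w\in\mathcal W_\tau}\sum w_iy_i,\qquad \mathcal W_\tau=\Big\{0\le w_i\le K_i,\ \sum w_i=\tau K_+\Big\}. \tag{4}$$
The minimum is attained by filling the smallest coordinates of $y$ first.

We use two standard facts.

**(F1)** [16, Chapter 2]. Suppose that two laws of the data satisfy $\int(\sqrt{p_0}-\sqrt{p_1})^2\le1/4$. Then, under one of them, any estimator errs by at least half the difference of the two targets with probability at least $1/4$. This squared Hellinger distance is subadditive over independent observations.

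**(F2)** [17, Example 19.7 and Corollary 19.35]. Let the functions $\xi_b$ be indexed by a disc of radius at most $\ell$ in $\mathbb R^2$. Suppose that $|\xi_b|\le\Xi$ and $|\xi_b-\xi_{b'}|\le\Xi|b-b'|/\ell$. Then, for i.i.d. $Z_i$,
$$E\sup_b\Big|\sum_{i=1}^n\{\xi_b(Z_i)-E\xi_b\}\Big|\le C(nE\Xi^2)^{1/2}.$$

We apply (F1) together with
$$\int\{\sqrt{f(y-a)}-\sqrt{f(y)}\}^2dy\le C|a|^\alpha. \tag{5}$$
To see (5), note that both densities have mass $O(|a|^\alpha)$ within $2|a|$ of $\pm1$. On the rest of the support, use $|(\sqrt f)'(y)|\le C(1-|y|)^{(\alpha-3)/2}$.

We first prove three lemmas.

**Lemma 1.** *There are $c_0>0$ and finitely many nondegenerate compact intervals $I_j\subset(-1,1)$ with the following property. For every $h\le1$ and every quadratic $P$ with $\int P\,d\mu_h\le c_0\|P\|$, we have $P\le-c_0\|P\|$ on some $I_j$.*

**Proof of Lemma 1.** Let $\|P\|=1$, so that $|P'|\le4$. By (C2) and equivalence of norms, $\int|P|d\mu_h\ge a$ for a constant $a>0$. If $\int P\,d\mu_h\le a/2$, the negative part of $P$ has integral at least $a/4$.

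Choose a compact interval in $(-1,1)$ whose complement has $\mu_h$-measure at most $a/8$ for all $h$. Then $P\le-a/8$ somewhere in this interval. Divide it into pieces of length at most $a/64$, and take $c_0=a/16$. □

**Lemma 2.** *Fix a window with $\nu\ge3$ distinct design points, and let $\hat b(y)$ be the minimizer (2) for the response vector $y$. Let $\Lambda$ be an increasing diffeomorphism of $\mathbb R$, applied coordinatewise, and let $0<\eta<1$. Define*
$$\Phi(s,y)=\big(s+\eta b,\ X(b+\eta s)+\Lambda(e)\big),\qquad b=\hat b(y),\quad e=y-Xb.$$
*Then $\Phi$ is a bijection of $\mathbb R^2\times\mathbb R^\nu$, and it changes the estimate from $b$ to $b+\eta s$. Off a null set, it is a diffeomorphism with Jacobian $(1-\eta^2)^2\prod^*\Lambda'(e_i)$, where the product omits two of the $\nu$ indices.*

**Proof of Lemma 2.** The criterion is convex and coercive in $b$. Hence $\hat b$ is well defined, and $\hat b(y+Xb)=\hat b(y)+b$. It follows that $(b,e)\mapsto Xb+e$ is a bijection from $\mathbb R^2\times\mathcal Z$ onto $\mathbb R^\nu$, where $\mathcal Z=\{e:\hat b(e)=0\}$.

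Call the set of vectors with a given ordering of their coordinates, including ties, a *face*. By (4), $D_\omega$ is linear on each chamber $\{y_{\pi(1)}\le\dots\le y_{\pi(\nu)}\}$. If $e$ and $e'$ lie in one face and $v$ is small, then $e,e',e+v,e'+v$ lie in a common chamber. Therefore
$$D_\omega(e+v)-D_\omega(e)=D_\omega(e'+v)-D_\omega(e').$$
By convexity, being the lexicographically smallest minimizer is a local property. Thus $\mathcal Z$ is a union of faces.

The map $\Lambda$ sends each face onto itself. In the coordinates $(s,b,e)$, the map $\Phi$ is therefore the bijection
$$(s,b,e)\mapsto(s+\eta b,\ b+\eta s,\ \Lambda(e)).$$

Parametrize a face in $\mathcal Z$ by its $k$ distinct values. Then $(b,e)\mapsto Xb+e$ is linear and injective on an open subset of $\mathbb R^{2+k}$, so $k\le\nu-2$. Faces with $k<\nu-2$ have null images. On each remaining face, the change of coordinates is a linear isomorphism, and its determinant cancels against that of its inverse. This gives the stated Jacobian. □

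For the next lemma, fix $\gamma$ with $3/(4+\alpha)<\gamma<\min(1,1/\alpha)$. Such a $\gamma$ exists because $\alpha<2$, and it exceeds $1/2$. Put $\bar\tau=\min(\tau,1-\tau)$, $\tau_0=(\log N)^8/N$, and
$$\lambda_\tau(r)=N\bar\tau\min(1,r\bar\tau^{-1/\alpha}),\qquad \lambda(r)=\int\lambda_\tau(r)\,d\omega,\qquad v^*=\int_{[\tau_0,1-\tau_0]}\sqrt{N\bar\tau}\,d\omega .$$

**Lemma 3.** *There is a constant $\kappa\in(0,1)$ such that, whenever $N\to\infty$, one can find random vectors $S\in\mathbb R^2$, depending only on the design and the errors, with the following properties.*

*(a) With probability tending to one,*
$$D_\omega(\varepsilon+W-Xb)-D_\omega(\varepsilon+W-Xb')\ge\kappa r\lambda(r)-(b-b')^TS \tag{6}$$
*simultaneously for all $r=|b|\ge N^{-\gamma}$, $|b'|\le\kappa r$ and $\|W\|_\infty\le\kappa r$.*

*(b) For every $t>0$, $\limsup\Pr(|S|>tv^*)\le C/t^2$.*

*(c) $\liminf\Pr(|S_2|\le-\kappa S_1)\ge c$.*

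**Proof of Lemma 3.** We prove (6) level by level and then integrate.

**Step 1: a concentration event.** Let $g$ range over $K$, the two components of $Kp$, and the functions $KI(z\in I_j)$. With probability tending to one, every interval $\mathcal A$ satisfies
$$\Big|\sum g(z_i)I(\varepsilon_i\in\mathcal A)-nF(\mathcal A)Eg(z_1)\Big|\le C\big\{\sqrt{NF(\mathcal A)\log N}+\log N\big\}. \tag{7}$$
For the $O(N^2)$ intervals with endpoints $F^{-1}(j/\lceil N\rceil)$, this is Bernstein's inequality applied to the positive and negative parts of $g$. The other intervals follow by sandwiching.

We work on this event. Note that $E(Kp)=0$, while $nEg\asymp N$ for the other choices of $g$. Since $D_\tau(-y)=D_{1-\tau}(y)$, it suffices to treat $\tau\le1/2$.

Lemma 1, applied to $\pm P_b$, gives intervals $I^-,I^+$ among the $I_j$ and a constant $c_1>0$ such that
$$P_b\le-c_1r\ \text{ on }I^-,\qquad P_b\ge c_1r\ \text{ on }I^+ .$$

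**Step 2: levels $\tau_0\le\tau\le1/2$.** Let $w^0$ attain the minimum in (4) for $y=\varepsilon$. There is a weighted sample quantile $a$ such that $w_i^0=K_i$ for $\varepsilon_i<a$ and $w_i^0=0$ for $\varepsilon_i>a$. By (7),
$$|F(a)-\tau|\le C\sqrt{\tau\log N/N}=o(\tau). \tag{8}$$
Thus $1+a\asymp\tau^{1/\alpha}$. By (C4), for all $t>0$,
$$F(a)-F(a-t)\asymp\lambda_\tau(t)/N,\qquad F(a+t)-F(a)\ge c\lambda_\tau(t)/N. \tag{9}$$
Moreover, $\lambda_\tau(r)\ge\min(N\tau_0,Nr,Nr^\alpha)\ge(\log N)^8$. The error in (7) is therefore negligible for these intervals when $t\asymp r$.

For any vector $V$, (4) gives
$$D_\tau(\varepsilon+V)=D_\tau(\varepsilon)+\sum(\tau K_i-w_i^0)V_i+\Delta_\tau(V),$$
where
$$\Delta_\tau(V)=\max_{w\in\mathcal W_\tau}\sum(w_i^0-w_i)(\varepsilon_i+V_i).$$

Suppose that $\|V\|_\infty\le t$. Since $\sum(w_i^0-w_i)=0$, we may replace $\varepsilon_i+V_i$ by $\varepsilon_i+V_i-a+t$. Terms with $w_i>w_i^0$ are then non-positive, so
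$$\Delta_\tau(V)\le2t\sum K_iI(a-2t<\varepsilon_i\le a).$$
For small $\kappa$, (7) and (9) now give $\Delta_\tau(W-P_{b'})\le C\kappa r\lambda_\tau(r)$.

For a lower bound, consider the two groups
$$\{i:z_i\in I^-,\ a-c_1r/2<\varepsilon_i<a\},\qquad\{i:z_i\in I^+,\ a<\varepsilon_i<a+c_1r/2\}.$$
Each has total kernel weight at least $c\lambda_\tau(r)$. Form $w$ by moving this much of $w^0$ from the first group to the second. If $\kappa\le c_1/4$, each unit moved gains at least $c_1r/2$. Hence $\Delta_\tau(W-P_b)\ge cr\lambda_\tau(r)$.

For small $\kappa$, this proves (6) at level $\tau$, with $S_\tau=\sum(\tau K_i-w_i^0)p(z_i)$.

**Step 3: levels $\tau<\tau_0$.** Put $y=\varepsilon+W-P_b$ and $y'=\varepsilon+W-P_{b'}$. The observations with $z_i\in I^+$ and $\varepsilon_i<-1+c_1N^{-\gamma}/2$ have total kernel weight at least $cN^{1-\alpha\gamma}\ge\tau K_+$. They satisfy $y_i\le-1-(c_1/2-\kappa)r$.

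On the other hand, all $y_i'\ge-1-C\kappa r$. Also, (7) gives $\sum K_i(y_i-y_i')=o(Nr)$. By (4),
$$D_\tau(y)-D_\tau(y')\ge\tau K_+\{c_1/2-C\kappa-o(1)\}r .$$
For small $\kappa$, this is (6) at level $\tau$ with $S_\tau=0$. Part (a) follows with $S=\int S_\tau\,d\omega$.

**Step 4: the law of $S$.** If $v^*=0$, then $S=0$ and (b) and (c) are immediate. Otherwise, define
$$\phi(u)=\int_{[\tau_0,1-\tau_0]}\{\tau-I(u<\tau)\}\,d\omega,\qquad v^2=N\int_0^1\phi^2,\qquad \tilde S=\sum K_ip(z_i)\phi(F(\varepsilon_i)).$$
We claim that
$$v\le v^*\le Cv\sqrt{\log N}.$$
The first inequality is Minkowski's. For the second, write $\int\phi^2$ as the double $\omega$-integral of the non-negative function $\min(\tau,\tau')-\tau\tau'$. This function is at least $c\sqrt{\bar\tau\bar\tau'}$ when the two levels lie on the same side of $1/2$ and $\bar\tau,\bar\tau'$ lie in the same dyadic block. There are $O(\log N)$ blocks, so the Cauchy–Schwarz inequality proves the claim.

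By (7) and (8), replacing the sample quantile in $S_\tau$ by $F^{-1}(\tau)$ changes $S_\tau$ by at most
$$C\{(N\bar\tau)^{1/4}(\log N)^{3/4}+\log N\}\le C\sqrt{N\bar\tau}\,(\log N)^{-5/4}.$$
Consequently, $S-\tilde S=o_p(v)$.

The vector $\tilde S/v$ is a sum of $n$ centered i.i.d. terms, and its covariance matrix has eigenvalues in $[c,C]$. Chebyshev's inequality gives (b).

The function $\phi$ is monotone, and it is constant on $(0,\tau_0)$ and on $(1-\tau_0,1)$. Hence $\|\phi\|_\infty^2\le v^2/(N\tau_0)=o(v^2)$. By Lindeberg's theorem, every subsequential limit of $S/v$ is centered normal with covariance eigenvalues in $[c,C]$. Such laws give probability bounded away from zero to the open cone $\{|s_2|<-\kappa s_1\}$. This proves (c). □

**Proof of Theorem 1(i).** Put $s=(\varsigma_1h,\varsigma_2h^2)^T$, so that $\sigma(hz)=1+s^Tx(z)$. The vector $s$ is uniform on $\mathcal S=[h/8,h/4]\times[0,h^2/8]$. All these pairs $(0,\sigma)$ belong to $\Theta$.

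**Step 1: localization.** We have $Y=\varepsilon+W$ with $\|W\|_\infty\le h$, and $h\ge N^{-1/2}\ge N^{-\gamma}$. Let $A\ge1/\kappa$. If $|\hat b|>Ah$, then (6) with $b'=0$ forces $|S|\ge\kappa\lambda(Ah)>0$. For $\bar\tau\ge\tau_0$,
$$\frac{\lambda_\tau(Ah)}{\sqrt{N\bar\tau}}=\min\big\{\sqrt{N\bar\tau},\ Ah\sqrt N\,\bar\tau^{1/2-1/\alpha}\big\}\ge A .$$
Thus $\lambda(Ah)\ge Av^*$. By Lemma 3(b), we can fix $A$ so that, with probability at least $0.9$, the window has at least three points and $|\hat b|\le Ah$. Constants may now depend on $A$.

**Step 2: a transformation that respects both edges.** Put
$$\ell=6Ah,\qquad \eta=c_2\min(h,M^{-1/2}),$$
where $c_2$ is a small constant. For $s\in\mathcal S$, $|b|\le Ah$ and $|z|<1$, we have $|(s\pm b)^Tx(z)|\le\ell/2$.

Take a smooth function $\chi$ with $\chi(v)=v$ for $|v|\le1$ and $\chi(v)=0$ for $|v|\ge2$. Define
$$\Lambda(e)=e-\eta\ell\,\chi\Big(\frac{e-1}\ell\Big)+\eta\ell\,\chi\Big(\frac{e+1}\ell\Big).$$
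For large $n$, this is an increasing diffeomorphism, and the two corrections have disjoint supports.

Fix $s,b,z$ as above, and write $x=x(z)$ and $\sigma=1+s^Tx$. For $|y|<\sigma$, put
$$e=y-b^Tx,\qquad\tilde y=(b+\eta s)^Tx+\Lambda(e),\qquad\tilde\sigma=1+(s+\eta b)^Tx .$$
The distances to the edges are $d_\pm=\sigma\mp y$ and $\tilde d_\pm=\tilde\sigma\mp\tilde y$. We have
$$d_+=(s-b)^Tx-(e-1),\qquad\tilde d_+=(1-\eta)(s-b)^Tx-\{\Lambda(e)-1\}.$$
If $d_+\le\ell/2$, then $|e-1|\le\ell$, and so $\Lambda(e)-1=(1-\eta)(e-1)$. The lower edge is similar. Hence
$$\tilde d_\pm=(1\mp\eta)d_\pm\qquad\text{whenever }d_\pm\le\ell/2. \tag{10}$$
In particular, $y\mapsto\tilde y$ maps $(-\sigma,\sigma)$ onto $(-\tilde\sigma,\tilde\sigma)$.

**Step 3: the change in likelihood.** The conditional density of the response is
$$g_\sigma(y)=\sigma^{1-2\alpha}(d_+d_-)^{\alpha-1}f_0(y/\sigma).$$
Define
$$\xi_b(z,y)=\log\frac{g_{\tilde\sigma}(\tilde y)\Lambda'(e)}{g_\sigma(y)}\quad\text{for }|z|<1,$$
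and $\xi_b=0$ otherwise. For fixed $s$ and $b$, a change of variables gives $E\exp(\xi_b)=1$.

Let $d=\min(d_+,d_-)\le2$. The differences $\tilde y-y$ and $\tilde\sigma-\sigma$ are $O(\eta\ell)$, and they are $O(\eta)$-Lipschitz in $b$. The terms of $\xi_b$ therefore behave as follows.

- The terms arising from $\sigma^{1-2\alpha}$ and $f_0$ are $O(\eta\ell)$ and $O(\eta)$-Lipschitz in $b$.
- By (10), $\log(\tilde d_\pm/d_\pm)=\log(1\mp\eta)$ when $d_\pm\le\ell/2$. Otherwise, this term is $O(\eta\ell/d_\pm)$ and $O(\eta/d_\pm)$-Lipschitz in $b$.
- The term $\log\Lambda'(e)$ vanishes unless $d\le3\ell$. It is $O(\eta)$ and $O(\eta/\ell)$-Lipschitz in $b$.

Thus (F2) applies with $\Xi=C\eta\min(1,\ell/d)I(|z|<1)$. Since $\alpha<2$,
$$nE\Xi^2\le CN\eta^2\Big(\ell^\alpha+\ell^2\int_\ell^1u^{\alpha-3}du\Big)\le CM\eta^2\le Cc_2^2 .$$
The inequality $\exp(\xi)\le1+\xi+\xi^2$ for $|\xi|\le1$ also gives $E\xi_b\ge-E\Xi^2$. For small $c_2$, (F2) and Markov's inequality show that
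$$\inf_{|b|\le Ah}\sum\xi_b(z_i,Y_i)\ge-0.1 \tag{11}$$
with probability at least $0.9$, for every $s\in\mathcal S$.

**Step 4: conclusion.** The probability that $s$ lies within $\eta Ah$ of the boundary of $\mathcal S$ is at most $C\eta/h\le Cc_2$. We make this at most $0.1$.

Let $G$ be the event that the conclusion of Step 1 and (11) hold, and that $s+\eta\hat b\in\mathcal S$. Then $\Pr(G)\ge0.7$. Put
$$G_0=G\cap\{|\hat b_1|<\eta h/16\},\qquad \pi=\Pr(|\hat b_1|\ge\eta h/16).$$

Given the design, $s$ and the responses in the window have a joint density $\Pi$ proportional to $I(s\in\mathcal S)\prod_i g_{1+s^Tx(z_i)}(y_i)$. Apply the map $\Phi$ of Lemma 2. On $G$,
$$\frac{(\Pi\circ\Phi)\,|\det\nabla\Phi|}{\Pi}=\{1+O(\eta)\}\exp\Big\{\sum\xi_{\hat b}(z_i,Y_i)\Big\}\ge0.9 .$$
Changing variables and then integrating over the design gives $\Pr\{\Phi(G_0)\}\ge0.9\Pr(G_0)$.

The map $\Phi$ increases $\hat b_1$ by $\eta s_1\ge\eta h/8$. Hence $\hat b_1\ge\eta h/16$ on $\Phi(G_0)$. It follows that $\pi\ge0.9(0.7-\pi)$, so $\pi>0.3$. Since $\hat m'_{WCQR}=\hat b_1/h$, the claim follows. □

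**Proof of Theorem 1(ii).** Put $\theta=\kappa/2$ and $\delta=L\theta^2h^3/2$. Take
$$\sigma=1,\qquad m(t)=L(\theta h)^3\sin\{t/(\theta h)\}.$$
This pair belongs to $\Theta$, and $hm'(0)=2\delta$. Also, $Y=\varepsilon+W$ with $\|W\|_\infty\le\kappa\delta$. The assumption on $h$ gives $h^3\ge N^{-3/(4+\alpha)}$, so $\delta\ge N^{-\gamma}$ for large $n$.

Suppose that (6) holds, that $|S_2|\le-\kappa S_1$, and that $\hat b_1\ge\delta$. Take $r=|\hat b|$ and $b'=(-\kappa r,0)^T$. Then
$$-(\hat b-b')^TS\ge r(\kappa|S_1|-|S_2|)\ge0 .$$
By (6), $b'$ has strictly smaller loss than $\hat b$, which is impossible.

Lemma 3(c) therefore gives $\liminf\Pr(\hat b_1<\delta)\ge c$. On this event, the estimation error exceeds $\delta/h=L\theta^2h^2/2$. □

**Proof of Theorem 2(i).** Consider any sequence $(h,\omega)$ with $h\in\mathcal H_n$, and put $h_*=n^{-1/(5+\alpha)}$. The constants in Theorem 1 do not depend on the sequence. By passing to subsequences, it is enough to treat three cases.

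1. If $h\ge h_*$, apply Theorem 1(ii) and use $h^2\ge r_n$.
2. If $\max(r_n,n^{-1/3})\le h\le h_*$, apply Theorem 1(i) and use $\min(h,M^{-1/2})\ge r_n$.
3. Otherwise, $\alpha\ge1$ and $h\le r_n$. Take $\sigma=1$, and compare $m=0$ with $m(t)=ar_nt$. The estimator uses only the window. By (5), the squared Hellinger distance between the two laws of the window data is at most
$$Cnh(ar_nh)^\alpha\le Ca^\alpha nr_n^{1+2\alpha}\le Ca^\alpha .$$
Choose the constant $a$ small and apply (F1). □

**Proof of Theorem 2(ii).** Here $M=h^{-4}$. Put $\tau=1/(q+1)$ and $u=1-F^{-1}(1-\tau)$. Then $u\asymp Bh$, and we fix $B$ so that $u\ge8h$. After subtracting the quadratic Taylor polynomial of $m$, we may assume that $m'(0)=0$ and
$$Y_i=\sigma(T_i)\varepsilon_i+W_i,\qquad |W_i|\le Lh^3,$$
where $W_i$ is a function of $T_i$.

Choose $a$ with $\int\Pr\{\sigma(hz)\varepsilon>a\}\,d\mu_h(z)=\tau$. By continuity, $a=(1-u)\sigma(hz^*)$ for some $z^*\in[-1,1]$. Hence $u/4\le\sigma(hz)-a\le3u$ throughout the window. The conditional density of $\sigma(T_i)\varepsilon_i$ is therefore of exact order $h^{\alpha-1}$ within distance $h$ of $\pm a$.

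Write the two fitted curves as $\pm a+P_\pm$, where $P_\pm=P\pm\zeta$, $P$ is a quadratic and $\zeta\in\mathbb R$. Set
$$e_i^\pm=\pm\sigma(T_i)\varepsilon_i-a,\qquad v_i^\pm=\pm\{P_\pm(z_i)-W_i\}.$$
Twice the composite loss is
$$\Psi(P,\zeta)=\sum K_i\{(e_i^+-v_i^+)_++(e_i^--v_i^-)_++2\tau(a+\zeta)\}.$$
We use Knight's identity [18] in the form
$$(e-v)_+=e_+-vI(e>0)+H(e,v),\qquad e\ne0,$$
where $H(e,v)=|e-v|$ if $e$ lies between $0$ and $v$, and $H(e,v)=0$ otherwise. With $\iota_i^\pm=I(e_i^\pm>0)$, it gives
$$\begin{aligned}\Psi(P,\zeta)-\Psi(0,0)={}&-\sum K_i\{P(z_i)(\iota_i^+-\iota_i^-)+\zeta(\iota_i^++\iota_i^--2\tau)\}\\&+\sum_{i,\pm}K_iH(e_i^\pm,v_i^\pm)-\sum_{i,\pm}K_iH(e_i^\pm,\mp W_i).\end{aligned}$$
We bound the three sums on the sphere $\max(\|P_+\|,\|P_-\|)=r$, where $r=Ah^3$ and $A$ is large.

The first sum is linear in $(P,\zeta)$. Its coefficients have mean zero, by symmetry and the choice of $a$, and variance $O(M)$. It is therefore $r\,O_p(\sqrt M)=Ah\,O_p(1)$. The third sum is non-negative with expectation $O(Nh^{\alpha-1}h^6)=O(h)$.

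For the second sum, Lemma 1 shows that one of $P_\pm$ has constant sign and modulus at least $c_0r$ on some $I_j$. There, the corresponding $v_i^\pm$ have constant sign and modulus at least $c_0r/2$. An observation in $I_j$ contributes at least $cr$ if its $e_i^\pm$ has the same sign and modulus at most $c_0r/4$. Only finitely many such counts occur. Each is binomial with mean of order $Nh^{\alpha-1}r=Ah^{-2}\to\infty$. With probability tending to one, the second sum is thus at least $cA^2h$ on the whole sphere.

On that sphere, we conclude that
$$\Psi(P,\zeta)-\Psi(0,0)\ge h\{cA^2-A\,O_p(1)-O_p(1)\},$$
uniformly over $\Theta$. By convexity, $\hat b=O_p(h^3)$. The estimation error is therefore $O_p(h^2)=O_p(r_n)$. □

**Proof of Theorem 3.** Put $\tau=1/(q+1)\asymp1/N$ and $\delta=h^3+N^{-1/\alpha}$. Let $P^*$ be the quadratic Taylor polynomial of $z\mapsto(m+\sigma)(hz)$, plus $Lh^3$. Then $0\le P^*(z)-(m+\sigma)(hz)\le2Lh^3$. At level $1-\tau$, the loss of $P^*+P$ minus the loss of $P^*$ is
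$$\Gamma(P)=\sum K_i\{Y_i-P^*(z_i)-P(z_i)\}_++\tau\sum K_iP(z_i).$$

With probability tending to one, $\tau K_+\asymp1$, and the kernel-weighted mean of every quadratic $P$ is within $c_0\|P\|/2$ of $\int P\,d\mu_h$. On this event, $\Gamma(P)\ge-C\|P\|$ for all $P$, and $\Gamma(P)\ge c\|P\|$ if $\int P\,d\mu_h>c_0\|P\|$.

In the remaining case, $P\le-c_0\|P\|$ on some $I_j$. Suppose that $\|P\|\ge A\delta$ with $A$ large. Each observation with $z_i\in I_j$ and $\varepsilon_i>1-c_0AN^{-1/\alpha}/8$ then contributes at least $c\|P\|$ to the first sum. The number of these observations is binomial with mean of order $A^\alpha$. With probability at least $1-CA^{-\alpha}$, it is at least $cA^\alpha$ for every $j$, and then $\Gamma(P)\ge(cA^\alpha-C)\|P\|$.

Combining the cases, with probability at least $1-CA^{-\alpha}-o(1)$,
$$\Gamma(P)\ge c\|P\|-CA\delta\qquad\text{for all quadratics }P. \tag{12}$$

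A minimizer has $\Gamma\le0$. Hence $\hat m'(1-\tau)=m'(0)+\sigma'(0)+O_p(\delta/h)$. In the same way, $\hat m'(\tau)=m'(0)-\sigma'(0)+O_p(\delta/h)$. Averaging proves (i).

If $\sigma$ is constant, the upper and lower reference polynomials differ by a constant. They then form an admissible pair for the composite problem. Adding (12) to its counterpart at level $\tau$ proves (ii).

For (iii), take $h=n^{-1/(1+3\alpha)}$ and $\sigma=1$. Compare $m=0$ with $m(t)=ah^3g(t/h)$, where $g$ is smooth, supported in $[-1,1]$, and has $g'(0)=1$. For a small constant $a$, both pairs lie in $\Theta_0$. By (5), their squared Hellinger distance is at most $Cnh(ah^3)^\alpha=Ca^\alpha\le1/4$. The derivatives at zero differ by $ar_n^*$, so (F1) applies. □

## 6. Conclusions

The two estimators of [1] share their variance formula at fixed quantile levels, but they cannot be improved equally. Under (C1)–(C4), quantile averaging reaches the minimax rate $n^{-2/(1+3\alpha)}$. Local quadratic WCQR with deterministic tuning and non-negative weights reaches exactly $n^{-2/(5+\alpha)}$, where $nh^3\ge1$ is required if $\alpha<1$. The loss comes from fitting one curve shape to all levels when the scale varies. We have not treated data-dependent tuning, signed composite weights, smaller bandwidths for $\alpha<1$, or sharp constants.
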